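# A Jury Theorem for the Stable Equilibria of Costly Voting

Claude

*Autonomous unpublished manuscript*

## Abstract

When voting is costly, majority rule leaves a large election to the *core* voters, who turn out regardless of pivotality. Meir and Ghalme recovered a local Jury theorem when the stakes $f$ of the $N$ voters grow faster than $\sqrt N$. We show that a different rule removes this threshold and also aggregates private information.

The rule has one round, yes/no ballots and no payments. It is randomized and periodic in the vote counts. We allow any fixed number of candidates, conflicting state-dependent preferences, and any non-strategic behavior of the core. We assume finitely many states with linearly independent signal distributions, preferences drawn independently of states, signals and costs, and a regular, positive cost density at zero.

If $f\to\infty$, however slowly, and $f=o(N)$, then symmetric equilibria that are stable under continuous-time best responses exist. *Every* one of them elects the utilitarian best candidate of the true state, assumed unique, with probability tending to one. Without core voters $f=1$ suffices, under a coarser notion of stability. Conversely, with core voters and a fixed ballot format, every anonymous one-round rule needs $f\to\infty$, and every monotone one needs $f/\sqrt N\to\infty$.

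## 1 Introduction

Suppose that $N$ voters must choose among candidates, and that the best choice depends on a state about which each voter knows little. The Condorcet Jury Theorem (CJT) promises that a large vote finds the best candidate. It assumes two candidates, a common goal, and voters who all turn out and report what they know. We ask whether some voting rule keeps this promise when voters disagree, reason strategically, and abstain whenever voting is not worth its cost.

**The Calculus of Voting.** A rational voter turns out when her stakes, multiplied by her chance of being pivotal, exceed her cost (Downs 1957; Riker and Ordeshook 1968). Meir and Ghalme (2025) study majority rule in this setting, with two candidates and a commonly known type distribution. Their Altruist model multiplies the stakes by a factor $f$.

If $f=o(\sqrt N)$, only the core remains in the limit. Above $\sqrt N$, stable near ties can appear, and they satisfy a Jury theorem. That theorem is local: the winner depends on the equilibrium, and the equilibrium decided by the core survives. They raise the extension to an unknown state, and doubt that greater pivotality would help strategic voters there.

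**Aggregating preferences.** When costs have a density at zero, turnout is nearly linear in the gain from voting. This makes majority rule utilitarian for two candidates and private values (Ledyard 1984; Krishna and Morgan 2015). Quadratic payments produce the same linearity (Lalley and Weyl 2014), also with many candidates (Eguia et al. 2023). Monroe and Waggoner (2024) add information about external effects to a mechanism with payments. They leave open the case where a voter's own utility depends on what others know.

**Aggregating information.** Strategic voters aggregate information when their preferences are sufficiently aligned (Feddersen and Pesendorfer 1997). Under common values, Krishna and Morgan (2012) allow voting costs in a binary model. Barelli, Bhattacharya and Siga (2022) characterize when aggregation is feasible for general signals and many candidates. When preferences conflict, elections can have equilibria that choose wrongly (Bhattacharya 2013). Schoenebeck and Tao (2021) use richer, costless ballots to find the informed majority's choice between two candidates.

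### 1.1 Our Contribution

Our starting point is a lesson of Meir and Ghalme's analysis. Voters with positive costs matter only near a tie, and stability determines on which side of the tie they settle. Under majority rule the tie may be $\Theta(N)$ votes away. We make the outcome periodic in the counts, so that a contested region is always nearby. We then shape each period so that every inefficient point is unstable.

**Our Results.** Theorem 1 gives a rule whose stable equilibria all aggregate both preferences and information. It holds for *coherent* issues (Definition 1), which include those described in the abstract. The rule does not depend on the prior, the signals, the preferences, the costs or the core. We know of no earlier rule without payments that has this guarantee.

Theorem 2 treats selfish voters when there is no core. Theorem 3 shows that, with a core, growing stakes cannot be dispensed with. Nor, below $\sqrt N$, can non-monotonicity or a restriction on equilibria.

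| Core share | Stakes | Rule | Jury theorem on all coherent issues |
|---|---|---|---|
| positive | $f=O(1)$ | any | fails, even in the best equilibrium |
| positive | $f=O(\sqrt N)$ | any monotone rule | fails, even in the best equilibrium |
| any below 1 | $f\to\infty$, $f=o(N)$ | periodic | holds in every stable equilibrium |
| zero | $f=1$ | periodic, without coins | holds in every coarsely stable equilibrium |

*Table 1: Summary of results, for rules with the format of Section 2 and a fixed number of panels.*

Several ingredients come from elsewhere. Modular outcome functions are familiar in implementation theory (Saijo 1988), and modular arithmetic cancels known interference in communication (Tomlinson 1971). The absence of stable rest points in a harmonic potential is Earnshaw's principle. The landscape property we need resembles the strict saddle condition of Ge et al. (2015). Sandholm (2002) designs mechanisms around adjustment dynamics, using prices.

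## 2 Model

### 2.1 Issues and Elections

There are $K\ge2$ candidates and a finite set $\Omega$ of states, with prior probabilities $\nu_\omega>0$. Given the state, the $N$ voters are independent and identically distributed. Each is a *core* voter with probability $\gamma\in[0,1)$ and is otherwise *strategic*.

A strategic voter observes a type $t$, whose law depends on the state. She also observes a cost $c$, drawn from a distribution function $F_t$. If candidate $j$ wins in state $\omega$, her payoff is
$$f\cdot u_t(\omega,j)-c\cdot\mathbb 1[\text{she votes}],\qquad u_t(\omega,j)\in[0,1].$$
Here $f\ge1$ denotes the *stakes*. The case $f=1$ is the usual Calculus of Voting.

We assume that costs are regular near zero. That is, there are $c_0,C_0>0$ such that every $F_t$ is continuously differentiable on $[0,c_0]$, with
$$F_t(0)=0,\qquad \rho_t:=F_t'(0)\le C_0,\qquad |F_t'(c)-\rho_t|\le C_0c .$$
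All these data, except $N$ and $f$, form an *issue*.

**Rules.** Each voter is assigned independently and uniformly to one of $d$ *panels*. She sees her panel, and then votes $+$, votes $-$, or abstains. A *rule* maps the resulting $3d$ counts to a lottery over candidates. Majority and quorum rules are examples with $d=1$.

**The core.** A core voter draws her action from a fixed distribution. This may depend arbitrarily on her panel, the state, $N$ and the rule. It covers partisans, voters who follow their signals, and voters who act at random. Strategic voters know these distributions and the issue. The designer knows neither.

Throughout, *equilibrium* means an exact symmetric Bayes–Nash equilibrium among the strategic voters.

### 2.2 Coherent Issues

Let $\ell_t(\omega):=\Pr(\omega\mid t)/\nu_\omega$. This is the density of the law of $t$ in state $\omega$ with respect to its unconditional law. Expectations over $t$ below use the unconditional law.

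**Definition 1 (Coherence).** An issue is *coherent* if there are vectors $v_\omega\in\mathbb R^K$, each with a unique largest entry, and a matrix $H\in\mathbb R^{\Omega\times\Omega}$ with $H+H^{\top}$ positive definite, such that for all $\omega,\omega',j,k$,
$$\mathbb E\Big[\rho_t\,\ell_t(\omega)\ell_t(\omega')\big(u_t(\omega',j)-u_t(\omega',k)\big)\Big]=H_{\omega\omega'}\big(v_{\omega'}(j)-v_{\omega'}(k)\big).\tag{1}$$
The *best candidate* in state $\omega$ is $j^*(\omega):=\arg\max_j v_\omega(j)$.

Taking $\omega=\omega'$ shows that the issue determines $j^*(\omega)$. The definition lets us treat three settings together.

**Proposition 1.** *The following issues are coherent.*

1. *(Conflicting preferences and private signals.) A type is a pair $(s,u)$ of a signal and a utility function. The function $u$ has any distribution and is independent of $(\omega,s)$. The cost distribution depends only on $s$, with $\rho_s>0$. The laws of $s$ in the different states are linearly independent. In each state $\mathbb E[u(\omega,j)]$ has a unique maximizer $j$. This utilitarian optimum is $j^*(\omega)$.*
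2. *(Condorcet's electorate.) Candidates and states are both $\{A,B\}$. Each voter gets utility $1$ if her favorite wins and $0$ otherwise, and has no other signal. In state $\omega$ her favorite is $\omega$ with probability $p_\omega>1/2$. All voters share a cost distribution with $\rho>0$. Here $j^*(\omega)=\omega$.*
3. *(A known electorate.) There is one state, and $\mathbb E[\rho_tu_t(j)]$ has a unique maximizer $j$. This maximizer is $j^*$.*

*Proof.* In case 1, take $v_\omega=\mathbb E[u(\omega,\cdot)]$ and $H_{\omega\omega'}=\mathbb E[\rho_s\ell_s(\omega)\ell_s(\omega')]$. For $x\ne0$, linear independence gives
$$x^\top Hx=\mathbb E\Big[\rho_s\Big(\sum_\omega x_\omega\ell_s(\omega)\Big)^2\Big]>0 .$$

In case 2, identify a type with its favorite, and put $\sigma_A=1$ and $\sigma_B=-1$. Let $v_\omega$ be the indicator of $\omega$. Then (1) holds with $H_{\omega\omega'}=\rho\,\sigma_{\omega'}\mathbb E[\ell_t(\omega)\ell_t(\omega')\sigma_t]$. The off-diagonal entries cancel in $H+H^\top$. Moreover,
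$$H_{AA}=\rho\big(p_A\ell_A(A)-(1-p_A)\ell_B(A)\big)>0,$$
since $p_A>1/2$ and $\ell_A(A)>\ell_B(A)$. Likewise $H_{BB}>0$.

In case 3, take $H=1$. ∎

With two states, the linear independence in case 1 says only that the signal is informative. Case 3 contains the electorates of Meir and Ghalme whose support functions are regular and have different slopes at zero. There $j^*$ is the side with the larger slope. This is the strategic voters' majority choice when the two sides have the same cost density at zero, but need not be otherwise.

## 3 The Periodic Rule

A first attempt would award alternating bands of the vote margin to the two candidates. The difficulty is the transition between bands. A transition curve has a concave part and a convex part, and each can hold a stable equilibrium with constant error. We therefore use two counts per candidate and make every transition saddle-shaped.

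Fix $0<\varepsilon\le1/20$. Define a rounded triangle wave and a harmonic function by
$$T(x):=\int_{-1}^1(1-|s|)\,\operatorname{dist}(x+\varepsilon s,\,2\mathbb Z)\,ds,$$
$$G(r,y):=3\varepsilon+(1-6\varepsilon)r+\varepsilon e^r\cos y .$$
Put $q(x,y):=G(T(x),y)$. Since $0\le T\le1$, we have $0<q<1$ and $|q-T|\le6\varepsilon$. Also $G_r\ge1/2$ for $r\in[0,1]$.

**Definition 2 (Periodic rule).** The rule $\mathcal P(\varepsilon,L)$, with scale $L>0$, uses $d=2K$ panels.

1. Replace each abstention by an independent fair $\pm$ vote. Let $X_a$ be the number of $+$ votes minus the number of $-$ votes on panel $a$.
2. Shortlist each candidate $j$ independently, with probability $q(X_{2j-1}/L,\,X_{2j}/L)$.
3. Elect a uniformly random member of the shortlist. If it is empty, elect a uniformly random candidate.

Let $W_j(z)$ be the probability that $j$ wins when $X/L=z$.

At distance at least $\varepsilon$ from the integers, $|T'|=1$ and $T''=0$. At $x=k+\varepsilon s$, with $k\in\mathbb Z$ and $|s|\le1$,
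$$|T'(x)|=1-(1-|s|)^2,\qquad T''(x)=(-1)^k\,\tfrac2\varepsilon(1-|s|).\tag{2}$$
The lottery $W$ is multilinear in the shortlisting probabilities. Hence, with $C$ depending only on $K$,
$$\|\nabla W\|\le C,\qquad\|\nabla^2W\|\le C/\varepsilon,\qquad \operatorname{Lip}(\nabla^2W)\le C/\varepsilon^2.\tag{3}$$

**Lemma 1.** *Wherever $q\le1-8\varepsilon$, the Hessian $\nabla^2q$ has an eigenvalue at least $\varepsilon/4$. Wherever $q\ge8\varepsilon$, it has an eigenvalue at most $-\varepsilon/4$.*

*Proof.* With $S=\operatorname{diag}(T',1)$, the chain rule gives
$$\nabla^2q=S(\nabla^2G)S+\operatorname{diag}(G_rT'',0).\tag{4}$$
The eigenvalues of $\nabla^2G$ are $\pm\varepsilon e^r$.

Suppose $q\le1-8\varepsilon$. Then $T\le1-2\varepsilon$, so $x$ is at distance at least $\varepsilon$ from the odd integers. Thus $T''\ge0$.

If $|T'|\ge1/2$, take a unit vector $w$ with $w^\top(\nabla^2G)w\ge\varepsilon$. The vector $S^{-1}w$ has norm at most $2$, and the form (4) is at least $\varepsilon$ on it. If $|T'|<1/2$, then (2) gives $T''\ge1/\varepsilon$, so $q_{xx}\ge1/(2\varepsilon)-3\varepsilon\ge\varepsilon/4$.

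For the second claim, $q\ge8\varepsilon$ keeps $x$ at distance at least $\varepsilon$ from the even integers, so $T''\le0$. The same argument applies with the signs reversed. ∎

The next lemma says that this one lottery has no inefficient local maximum, whichever utility vector is used to evaluate it.

**Lemma 2.** *Let $v\in\mathbb R^K$ have a unique largest entry, at $j^*$, and put $U:=v\cdot W$. There are $C,\kappa>0$, depending only on $v$, such that for all small $\varepsilon$:*

1. *If $W_{j^*}(z)<1-C\varepsilon$, then $\nabla^2U(z)$ has an eigenvalue at least $\kappa\varepsilon$.*
2. *Every point of $\mathbb R^d$ is within distance $C$ of a point $z^*$ such that $\nabla U(z^*)=0$ and $\nabla^2U\preceq-\kappa\varepsilon I$ on the ball of radius $\varepsilon^{7/4}$ around $z^*$.*

*Proof.* Put $\delta_j=v(j^*)-v(j)$. Let $\delta$ and $\bar\delta$ be the minimum and maximum of $\delta_j$ over $j\ne j^*$. For a shortlist $S$, let $R(S)$ be the average of $\delta_j$ over $S$, or over all candidates if $S$ is empty.

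Let $R(q_1,\dots,q_K)$ be the expectation of $R(S)$ under shortlisting probabilities $q_j$. Then $U=v(j^*)-R$. Since $R$ is multilinear, the $2\times2$ diagonal block of $\nabla^2U$ for candidate $j$ is
$$-\partial_jR\cdot\nabla^2q_j .\tag{5}$$

*Part 1.* Adding $j^*$ to any shortlist that lacks it lowers $R(S)$ by at least $\delta/K$. So $\partial_{j^*}R\le-\delta/K$. If $q_{j^*}\le1-8\varepsilon$, Lemma 1 and (5) give the required eigenvalue.

Assume then that $q_{j^*}>1-8\varepsilon$, and let $\bar q=\max_{j\ne j^*}q_j$. We have
$$\sum_{j\ne j^*}q_j\,\partial_jR=\mathbb E\Big[\sum_{j\in S\setminus\{j^*\}}\big(R(S)-R(S\setminus\{j\})\big)\Big].$$
If $S$ consists of $j^*$ and $n\ge1$ other candidates, the inner sum equals
$$\Big(\frac n{n+1}-\frac{n-1}n\Big)\sum_{j\in S}\delta_j\ \ge\ \frac{\delta}{n+1}\ \ge\ \frac\delta K .$$
This event has probability at least $\bar q/2$. If $j^*\notin S$, the inner sum is at least $-K\bar\delta$. So for a large constant $C_1$, whenever $\bar q\ge C_1\varepsilon$,
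$$\sum_{j\ne j^*}q_j\,\partial_jR\ \ge\ \frac{\delta\bar q}{2K}-8\varepsilon K\bar\delta\ \ge\ \frac{\delta\bar q}{3K}.$$

Some $j\ne j^*$ then has $q_j\,\partial_jR\ge\delta\bar q/(3K^2)$. As $q_j\le\bar q$, this gives $\partial_jR\ge\delta/(3K^2)$. As $\partial_jR\le\bar\delta$, it also gives $q_j\ge8\varepsilon$, once $C_1$ is large. Lemma 1 and (5) again give the eigenvalue.

In the remaining case $\bar q<C_1\varepsilon$, and then $W_{j^*}\ge1-(8+KC_1)\varepsilon$.

*Part 2.* Give $j^*$ the coordinates $(1,0)$ and every other candidate the coordinates $(0,\pi)$. By periodicity, a translate $z^*$ of this point lies within bounded distance of any given point. Every $\nabla q_j$ vanishes at $z^*$.

On the ball of radius $\varepsilon^{7/4}$, equations (2) and (4) give $|\nabla q_j|=O(\varepsilon^{3/4})$ for all $j$, and
$$\nabla^2q_{j^*}\preceq-\tfrac\varepsilon2I,\qquad \nabla^2q_j\succeq\tfrac\varepsilon2I\quad(j\ne j^*).$$
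On this ball the shortlist is $\{j^*\}$ with probability $1-O(\varepsilon)$. Hence $\partial_jR=\delta_j/2+O(\varepsilon)$ for $j\ne j^*$. Each block (5) is therefore at most $-\delta\varepsilon/(3K)$ times the identity. The off-diagonal blocks are $-\partial_j\partial_kR\,\nabla q_j\nabla q_k^\top=O(\varepsilon^{3/2})$, which is negligible for small $\varepsilon$. ∎

## 4 Characterizing Stable Equilibria

Fix a coherent issue. From now on, constants may depend on the issue, but not on $\varepsilon,L,N,f$ or the behavior of the core.

Write a counted ballot on panel $a$ as $\pm e_a\in\mathbb R^d$. If its mean in state $\omega$ is $m_\omega$, then it equals $\pm e_a$ with probability $(1/d\pm m_{\omega,a})/2$. Incentives therefore depend only on the *forecast*
$$z=(z_\omega)_{\omega\in\Omega},\qquad z_\omega:=Nm_\omega/L .$$
Forecasts range over the box $|z_{\omega,a}|\le N/(dL)$.

Let $BR(z)$ be the forecast produced when all strategic voters respond optimally to $z$. Equilibria correspond to the fixed points of $BR$. Let $z^0$ be the forecast produced when all strategic voters abstain.

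We show that the electorate responds, to first order, as if it were climbing the single function
$$V(z):=\sum_\omega\nu_\omega\,v_\omega\cdot W(z_\omega).$$
Below, $H$ acts on the state index of a forecast.

**Lemma 3.** *Suppose that $\varepsilon$ is small and*
$$\varepsilon^{-4}\max\{\sqrt N,f\}\ \le\ L\ \le\ \varepsilon^{3/2}\sqrt{fN}.\tag{6}$$
*Put $\Lambda:=(1-\gamma)fN/(dL^2)$, so that $1/\Lambda=O(\varepsilon^3)$. Then $BR$ is single-valued and continuously differentiable, and*
$$BR(z)=z^0+\Lambda\big(H\nabla V(z)+\eta(z)\big),$$
*where $|\eta|=O(\varepsilon^3)$ and $\|\nabla\eta\|=O(\varepsilon^2)$ uniformly over all forecasts.*

*Proof.* Let $Y_n$ be a sum of $n$ independent counted ballots in state $\omega$. Let $\xi,\xi'$ be independent and uniform on $[-1,1]$. An abstention is the average of the two votes. So voting $+$ on panel $a$ instead of abstaining changes the winning probability of $j$ by $\Gamma_{j,a}(z_\omega)/L$, where
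$$\Gamma_{j,a}(z_\omega):=\frac L2\,\mathbb E\Big[W_j\Big(\frac{Y_{N-1}+e_a}L\Big)-W_j\Big(\frac{Y_{N-1}-e_a}L\Big)\Big]=\mathbb E\Big[\partial_aW_j\Big(\frac{Y_{N-1}+\xi e_a}L\Big)\Big].$$
Differentiating the law of each of the other $N-1$ ballots gives
$$\partial_b\Gamma_{j,a}(z_\omega)=\frac{N-1}N\,\mathbb E\Big[\partial_b\partial_aW_j\Big(\frac{Y_{N-2}+\xi e_a+\xi'e_b}L\Big)\Big].$$
Both random arguments are at expected distance $O(\sqrt N/L)=O(\varepsilon^4)$ from $z_\omega$. Also, (6) forces $N\ge\varepsilon^{-11}$. By (3),
$$\Gamma_{j,a}=\partial_aW_j+O(\varepsilon^3),\qquad\partial_b\Gamma_{j,a}=\partial_b\partial_aW_j+O(\varepsilon^2).\tag{7}$$

Before costs, type $t$ on panel $a$ gains
$$g_{t,a}=\frac fL\sum_{\omega'}\nu_{\omega'}\ell_t(\omega')\sum_ju_t(\omega',j)\,\Gamma_{j,a}(z_{\omega'})$$
by voting $+$, and $-g_{t,a}$ by voting $-$. Here $|g_{t,a}|=O(f/L)=O(\varepsilon^4)$, which is below $c_0$. Her expected counted vote is therefore $\psi_t(g_{t,a})$, where $\psi_t(g):=\operatorname{sign}(g)F_t(|g|)$. Hence
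$$BR(z)_{\omega,a}=z^0_{\omega,a}+\frac{(1-\gamma)N}{dL}\,\mathbb E\big[\ell_t(\omega)\,\psi_t(g_{t,a})\big].$$

The function $\psi_t$ is continuously differentiable near zero, with $\psi_t'(g)=\rho_t+O(|g|)$. Also $\|\nabla g_{t,a}\|=O(f/(\varepsilon L))$. Replacing $\psi_t(g)$ by $\rho_tg$ thus changes $BR$ by $O(\Lambda\varepsilon^4)$ and its derivative by $O(\Lambda\varepsilon^3)$.

Next replace $\Gamma_{j,a}$ by $\partial_aW_j$. By (7), this changes them by $O(\Lambda\varepsilon^3)$ and $O(\Lambda\varepsilon^2)$. What remains is
$$z^0_{\omega,a}+\Lambda\sum_{\omega'}\nu_{\omega'}\sum_j\mathbb E\big[\rho_t\ell_t(\omega)\ell_t(\omega')u_t(\omega',j)\big]\,\partial_aW_j(z_{\omega'}).$$
Since $\sum_j\partial_aW_j=0$, equation (1) turns this into $z^0_{\omega,a}+\Lambda(H\nabla V)_{\omega,a}$. ∎

### 4.1 Stability of Equilibrium Points

Voters revise their strategies gradually toward best responses, so the forecast follows
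$$\dot z=BR(z)-z .$$
This is the multidimensional analogue of the trend used by Meir and Ghalme.

**Definition 3 (Stability).** An equilibrium is *stable* if all trajectories that start close enough to it stay in any prescribed neighborhood of it. It is *asymptotically stable* if, in addition, all trajectories that start close enough converge to it.

We need a quantitative version of the inertia theorem of Ostrowski and Schneider (1962). It is proved in Appendix A.

**Lemma 4.** *Let $H$ be an $n\times n$ matrix with $H+H^\top$ positive definite. There is $\theta>0$, depending only on $H$, such that the following hold for every symmetric matrix $D$ and every $k>0$.*

1. *Suppose $D$ has an eigenvalue at least $k$. Then there is a quadratic form $Q$ with $Q(y)\le\|D\|\,|y|^2$ for all $y$, and $Q(y)\ge k|y|^2/2$ for top eigenvectors $y$ of $D$, such that*
$$\nabla Q(y)\cdot(HDy+\zeta)\ge\theta k\,Q(y)\quad\text{whenever }Q(y)>0\text{ and }|\zeta|\le\theta k|y| .$$
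2. *Suppose $D\preceq-kI$. Then $Q(y):=-y^\top Dy$ satisfies*
$$\nabla Q(y)\cdot(HDy+\zeta)\le-\theta k\,Q(y)\quad\text{whenever }|\zeta|\le\theta k|y| .$$

## 5 Jury Theorems for Stable Equilibria

**Theorem 1.** *For every coherent issue there are $\varepsilon_0,C>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, and let $N,f,L$ satisfy (6). Then, under $\mathcal P(\varepsilon,L)$ and for every behavior of the core:*

1. *an asymptotically stable equilibrium exists;*
2. *in every stable equilibrium and every state $\omega$, candidate $j^*(\omega)$ wins with probability at least $1-C\varepsilon$.*

*Proof.* After rescaling time, the dynamics read $\dot z=\Phi(z)$, where $\Phi(z):=(BR(z)-z)/\Lambda$. By Lemma 3,
$$\Phi(z)=H\nabla V(z)+O\big(\varepsilon^3(1+|z-z^0|)\big),\qquad\nabla\Phi(z)=H\nabla^2V(z)+O(\varepsilon^2).\tag{8}$$

Let $\bar z$ be any equilibrium. Strategic voters turn out with probability $O(\varepsilon^4)$, so $\bar z$ is interior to the box of forecasts. Put $D=\nabla^2V(\bar z)$ and $y=z-\bar z$. On some neighborhood of $\bar z$, equation (8) gives
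$$\dot y=HDy+\zeta,\qquad|\zeta|=O(\varepsilon^2)\,|y| .\tag{9}$$
The matrix $\nabla^2V$ is block diagonal over states. So Lemma 2 applies to it, after adjusting $\kappa$ for the prior. For small $\varepsilon$, the error in (9) is below $\theta\kappa\varepsilon|y|$, and we may use Lemma 4 with $k=\kappa\varepsilon$.

*Part 2.* By (3), the winning probability of $j^*(\omega)$ in state $\omega$ is $W_{j^*(\omega)}(\bar z_\omega)+O(\varepsilon^4)$. Suppose it is below $1-C\varepsilon$ in some state, with $C$ large. By Lemma 2(1), $D$ has an eigenvalue at least $\kappa\varepsilon$.

Start arbitrarily close to $\bar z$ along a top eigenvector. The form $Q$ of Lemma 4(1) is initially positive. It grows exponentially as long as the trajectory stays in a bounded neighborhood where (9) holds. So the trajectory leaves that neighborhood, and $\bar z$ is not stable.

*Part 1.* Apply Lemma 2(2) in each state to get a point $z^*$ at bounded distance from $z^0$. Let $\mathcal B$ be the closed ball of radius $\varepsilon^{7/4}$ around $z^*$. This ball lies in the box of forecasts. Indeed, $z^0$ is at distance at least $(1-\gamma)N/(dL)$ from the boundary, and (6) gives $N/L\ge\varepsilon^{-7}$.

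On $\mathcal B$ we have $H^{-1}\Phi=\nabla V+O(\varepsilon^3)$. Therefore
$$(z-z^*)\cdot H^{-1}\Phi(z)\le-\kappa\varepsilon|z-z^*|^2+O(\varepsilon^3)\,|z-z^*| .\tag{10}$$
For small $\varepsilon$ this is negative on the boundary of $\mathcal B$. By Brouwer's theorem, $H^{-1}\Phi$ has a zero $\bar z\in\mathcal B$, and this is an equilibrium. There $D\preceq-\kappa\varepsilon I$. Equation (9) and Lemma 4(2) show that $\bar z$ is asymptotically stable. ∎

A scale $L$ satisfying (6) exists exactly when $\varepsilon^{11}\ge\max\{1/f,\,f/N\}$. Taking equality gives the following.

**Corollary 1.** *Let $f=f(N)$ satisfy $f\to\infty$ and $f=o(N)$. There is one sequence of periodic rules, depending only on $K$ and $f(\cdot)$, with the following property. For every coherent issue and all large $N$, stable equilibria exist, and each elects the best candidate in every state with probability*
$$1-O\big(\max\{1/f,\,f/N\}^{1/11}\big).$$

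The designer need not know the stakes precisely. The single choice $L=\varepsilon^{-4}\sqrt N$ satisfies (6) for all $f\in[\varepsilon^{-11},\sqrt N]$. In particular, large fixed stakes give a small error uniformly over all large populations.

### 5.1 Selfish Voters without a Core

Growing stakes serve to overcome noise of order $\sqrt N$ in the counts. If $\gamma=0$, that noise comes from our own coins. Let $\mathcal P_0(\varepsilon,L)$ be the periodic rule in which abstentions count as zero.

A forecast is now the vector $x$ of probabilities of the ballots $\pm e_a$ in each state. The gains from $+$ and $-$ are no longer exact opposites, so best responses can jump. Trajectories solve $\dot x\in BR(x)-x$, and we test stability at a fixed scale.

**Definition 4 (Coarse stability).** An equilibrium $\bar x$ is *coarsely stable* if every trajectory with $N|x(0)-\bar x|\le N^{0.3}$ keeps the vector of expected counts $(\mathbb E_\omega X)_\omega$ within distance $N^{0.4}$ of its value at $\bar x$.

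This notion differs from Definition 3, and the next theorem concerns only the coarse notion.

**Theorem 2.** *Consider a coherent issue with $\gamma=0$, and let $f=1$. Use $\mathcal P_0(\varepsilon,L)$ with $\varepsilon=1/\log N$ and $L=\varepsilon^{3/2}\sqrt N$. For all large $N$, coarsely stable equilibria exist. Each elects the best candidate in every state with probability $1-O(1/\log N)$.*

The proof is in Appendix A.

## 6 Classification of Stakes

We now consider all rules with a fixed number $d$ of panels and two candidates $A,B$. A rule is *monotone* if the winning probability of $A$ never falls when a voter moves from $-$ to abstention, or from abstention to $+$.

Two very simple issues suffice. Both have one state, core share $\gamma\in(0,1)$, and costs uniform on $[0,1]$. In $I_A$, every strategic voter has utility $1$ for $A$ and $0$ for $B$. In $I_B$ these utilities are reversed. Both issues are coherent. The *error* of an equilibrium is the probability that the best candidate loses.

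**Theorem 3.** *There is $b>0$, depending only on $\gamma$ and $d$, such that the following hold for every $N$, every $f\ge1$ and every rule. In each part, the conclusion holds for at least one of $I_A,I_B$, with a suitable behavior of the core.*

1. *Every equilibrium has error at least $b/f^2$.*
2. *If the rule is monotone, every equilibrium has error at least $b\min\{1,N/f^2\}$.*
3. *If $f\le b\sqrt N$, some equilibrium has error at least $1/2$.*

*Proof.* We start with a standard bound on influence (compare Al-Najjar and Smorodinsky 2000). Let $x$ be the law of one voter's pair $o=(\text{panel},\text{action})$, and suppose all its atoms are at least $\gamma/(4d)$. Let $P=P(x)$ be the winning probability of $A$, and put $h(o)=\Pr(A\text{ wins}\mid o_1=o)-P$.

The variables $h(o_i)$ are projections of the indicator that $A$ wins onto mutually orthogonal spaces of mean-zero variables. Bessel's inequality gives
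$$N\sum_ox(o)h(o)^2\le P(1-P).$$
A vote gains at most $2f\max_o|h(o)|$. So on each panel, a strategic voter who responds optimally to $x$ votes with probability at most
$$Cf\sqrt{P(1-P)/N}.\tag{11}$$
In equilibrium, $P(1-P)$ is at most the error.

*Part 1.* Let core voters choose their three actions uniformly. Let $x^0$ be the law obtained when all strategic voters abstain. It is the same in both issues. By symmetry assume $P(x^0)\le1/2$, and consider an equilibrium $x$ of $I_A$ with error $\mathrm{err}$.

By (11), $\chi^2(x\,\|\,x^0)\le Cf^2\,\mathrm{err}/N$. The relative entropy of the $N$-fold products is therefore at most $Cf^2\,\mathrm{err}$. Pinsker's inequality gives
$$\tfrac12-\mathrm{err}\le P(x)-P(x^0)\le Cf\sqrt{\mathrm{err}} .$$
Hence $\mathrm{err}\ge b/f^2$.

*Part 2.* In $I_A$, let the core play $(-,\text{abstain},+)$ with probabilities $(\frac12,\frac14,\frac14)$. In $I_B$, use $(\frac14,\frac14,\frac12)$. Suppose the two issues have equilibria $x_A$ and $x_B$, both with error below $b\min\{1,N/f^2\}$.

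For small $b$, (11) bounds strategic turnout by $\gamma/4$. Then on each panel, $+$ is at least as likely under $x_B$ as under $x_A$, and $-$ is at most as likely. Monotonicity gives $P(x_A)\le P(x_B)$. This contradicts $P(x_A)>1/2>P(x_B)$.

*Part 3.* For small $b$, (11) shows that the best response to $x^0$ has turnout at most $\gamma/3$ in either issue. Subtract these votes from those of the uniform core, and let the corresponding core voters abstain. The overall law is then $x^0$ again. So $x^0$ is an equilibrium law in both issues, and in one of them its error is at least $1/2$. ∎

Corollary 1 and Theorem 3(1) together give a sharp threshold. With a positive core share, a bounded number of panels and $1\le f=o(N)$, a Jury theorem for all coherent issues is attainable **if and only if $f\to\infty$**. Part 2 shows that the $\sqrt N$ barrier found by Meir and Ghalme applies to every monotone rule of this format.

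## 7 Discussion

Meir and Ghalme asked whether the paradox of voting destroys the CJT. For coherent issues, the answer depends on the rule. A monotone rule requires the strategic voters to outvote the core. The periodic rule requires them only to overcome its sampling noise. The remaining costs are useful, because they make turnout proportional to utility. Voters with opposed interests then move the forecast as if they shared one objective.

This is a possibility result, and we do not propose the rule for public elections. A ballot has no fixed meaning apart from the forecast. Voters must know the expected counts in each state to within a fraction of a period, and our constants require enormous electorates. The core is assumed not to respond to forecasts. Strategic turnout vanishes, so the result does not explain high turnout.

**Future directions.** We proved local stability statements for continuous-time adjustment. Whether almost all trajectories converge is open. For fixed stakes and large $N$, our bounds on the error are of order $f^{-2}$ and $f^{-1/11}$, and we do not know the true exponent. It would also be valuable to treat linearly dependent signal distributions, where voters cannot adjust the counts separately in each state.

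## Appendix A: Missing Proofs

### Proof of Lemma 4

Choose $h\in(0,1]$ such that $\|H\|\le1/h$ and $w\cdot Hw\ge h|w|^2$ for all $w$. Put $\beta=(h^2/10)^2$ and $\theta=\beta^{n+1}$.

*Part 1.* The $n+1$ intervals $(\beta^{i+1}k,\beta^ik)$, for $0\le i\le n$, are disjoint. So one of them contains no eigenvalue of $D$. Write it as $(\beta\alpha,\alpha)$. Then $\alpha\le k$ and $\theta k\le\beta\alpha$.

Obtain $D_1$ from $D$ by replacing the eigenvalues in $(0,\beta\alpha]$ with zero. Every eigenvalue of $D_1$ is nonpositive or at least $\alpha$, so $D_1^2\succeq\alpha D_1$. Define
$$Q(y):=y^\top D_1y-\beta\alpha|y|^2 .$$
The two size bounds on $Q$ are immediate.

Suppose $Q(y)>0$, and put $w=D_1y$. Then $|w|^2\ge\alpha\,y^\top D_1y\ge\beta\alpha^2|y|^2$, so $\beta\alpha|y|\le\sqrt\beta\,|w|$. We may write $HDy+\zeta=Hw+\zeta'$, where
$$|\zeta'|\le2\beta\alpha|y|/h\le2\sqrt\beta\,|w|/h .$$
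Consequently,
$$\tfrac12\nabla Q(y)\cdot(HDy+\zeta)=(w-\beta\alpha y)\cdot(Hw+\zeta')\ge\Big(h-\frac{5\sqrt\beta}h\Big)|w|^2=\frac h2|w|^2 .$$
Finally, $h|w|^2\ge h\alpha Q(y)\ge\theta kQ(y)$.

*Part 2.* Put $w=Dy$. Then $|w|\ge k|y|$ and $|w|^2\ge kQ(y)$. Hence
$$\nabla Q(y)\cdot(HDy+\zeta)=-2w\cdot(Hw+\zeta)\le-2(h-\theta)|w|^2\le-\theta kQ(y).$$
∎

### Proof of Theorem 2

Let $z(x)=(\mathbb E_\omega X/L)_\omega$, which is linear in $x$. Put $\Lambda=N/(dL^2)=\varepsilon^{-3}/d$. The correspondence $BR$ integrates optimal mixed actions over types and costs. It therefore has a closed graph and nonempty, compact, convex values, and trajectories exist.

**Best responses.** By (3), a vote gains $O(1/L)$ under any forecast. So every best response gives each nonzero ballot probability at most $C_2/L$, for some constant $C_2\ge1$.

Let $\mathcal X$ be the box of forecasts in which these probabilities are at most $2C_2/L$. It is forward invariant. For large $N$, it contains all equilibria and all the starting points in Definition 4.

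For $x\in\mathcal X$, the counts have variance $O(N/L)$. So $X/L$ is at expected distance $O(N^{1/2}L^{-3/2})$ from its mean. By (3), the gains of type $t$ from the ballots $\pm e_a$ are
$$\frac{\pm\hat g_{t,a}+O(\eta_N)}L,$$
where
$$\hat g_{t,a}:=\sum_{\omega'}\nu_{\omega'}\ell_t(\omega')\sum_ju_t(\omega',j)\,\partial_aW_j\big(z_{\omega'}(x)\big),$$
$$\eta_N:=\varepsilon^{-1}N^{1/2}L^{-3/2}=N^{-1/4+o(1)}.$$

Her expected signed vote is then $(\rho_t\hat g_{t,a}+O(\eta_N))/L$. Indeed, if $|\hat g_{t,a}|$ exceeds a large multiple of $\eta_N$, her preferred ballot has the sign of $\hat g_{t,a}$, and we expand $F_t$ at zero. Otherwise she votes with probability $O(\eta_N/L)$.

Using (1) as in Lemma 3, every $x'\in BR(x)$ satisfies
$$\frac{z(x')-z(x)}\Lambda=H\nabla V(z(x))-\frac{z(x)}\Lambda+O(\eta_N).\tag{12}$$

Let $\bar x$ be an equilibrium. Put $D=\nabla^2V(z(\bar x))$ and $y=z(x)-z(\bar x)$. Subtract (12) at $\bar x$ from (12) at $x$, and rescale time. By (3), every trajectory in $\mathcal X$ satisfies, almost everywhere,
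$$\dot y=HDy+\zeta,\qquad|\zeta|=O\big(\eta_N+\varepsilon^3|y|+\varepsilon^{-2}|y|^2\big).$$
For large $N$, this gives $|\zeta|\le\theta\kappa\varepsilon|y|$ throughout the annulus
$$N^{-0.22}\le|y|\le N^{-0.09}.\tag{13}$$
Put $r_N=N^{0.3}/L=N^{-0.2+o(1)}$.

**Inefficient equilibria are not coarsely stable.** Suppose the error in some state exceeds $C\varepsilon$, with $C$ large. Winning probabilities differ from $W(z_\omega(\bar x))$ by $O(\eta_N)$. So Lemma 2(1) gives an eigenvalue of $D$ that is at least $\kappa\varepsilon$.

In each coordinate, add probability to the $+$ or the $-$ ballot so that $y(0)$ is a top eigenvector of length $r_N$. Then $N|x(0)-\bar x|=N^{0.3}$. The form of Lemma 4(1) satisfies
$$Q(y(0))\ge\kappa\varepsilon r_N^2/2,\qquad Q(y)\le C|y|^2/\varepsilon .$$
While $Q$ increases, $|y|$ stays above a constant times $\varepsilon r_N$, which exceeds $N^{-0.22}$. So $Q$ grows exponentially until $y$ reaches the outer boundary of (13). By then the expected counts have moved by $LN^{-0.09}>N^{0.4}$.

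**Existence.** Take $z^*$ and $\mathcal B$ as in Theorem 1, with $z^0=0$. For $z\in\mathcal B$ and $\tau\in[0,2C_2/L]^{\Omega\times d}$, put $m=Lz/N$. Let $x(z,\tau)$ give the ballot $\pm e_a$ in state $\omega$ the probability
$$\tfrac12\big(\max\{\tau_{\omega,a},|m_{\omega,a}|\}\pm m_{\omega,a}\big).$$
Since $|m|=O(\varepsilon^3/L)$, this forecast lies in $\mathcal X$. Its scaled expected counts are $z$.

For any forecast $x'$, let $\tau(x')_{\omega,a}$ be the total probability of $\pm e_a$ in state $\omega$. For $\alpha>0$, consider the correspondence
$$(z,\tau)\mapsto\Big\{\Big(z+\alpha H^{-1}\frac{z(x')-z}\Lambda,\ \tau(x')\Big):x'\in BR\big(x(z,\tau)\big)\Big\}.$$
It has a closed graph and nonempty convex values.

By (12), the directions $H^{-1}(z(x')-z)/\Lambda$ are bounded and satisfy (10). They therefore point strictly inward, uniformly, wherever $|z-z^*|$ is at least half the radius of $\mathcal B$. So for small $\alpha$ the correspondence maps its domain into itself.

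Kakutani's theorem gives a fixed point. At this point $z(x')=z$ and $\tau=\tau(x')\ge|m|$ coordinatewise, so $x'=x(z,\tau)$. Thus $\bar x:=x'$ is an equilibrium with $z(\bar x)\in\mathcal B$.

**Coarse stability.** At this equilibrium $D\preceq-\kappa\varepsilon I$. The form of Lemma 4(2) satisfies $\kappa\varepsilon|y|^2\le Q(y)\le C|y|^2/\varepsilon$, and it decreases in the annulus (13).

Every starting point in Definition 4 has $|y(0)|\le\sqrt2\,r_N$. The level set $\{Q=4Cr_N^2/\varepsilon\}$ encloses these points and lies inside the annulus, so no trajectory crosses it. Hence $|y|=O(r_N/\varepsilon)$ at all times. The expected counts move by $O(N^{0.3}\log N)$, which is less than $N^{0.4}$ for large $N$. ∎
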